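# Rates of Convergence in Estimation of the Mode of an Oscillating Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a bounded density on the line. Suppose that, for each small $\delta$, a fixed fraction of the $\delta$-neighborhood of the mode consists of $O(\delta^{-\beta})$ intervals, the crests, on which $f$ exceeds by a multiple of $\delta^k$ its values at distance $K\delta$ or more from the mode. For $k,\beta>0$ and large $K$, the minimax rate for estimating the mode is shown to be exactly $(n\log^3n)^{-1/(2k+1+\beta)}$. If crests and troughs each have nearly constant height, the rate is $n^{-3/(6k+3+2\beta)}$. If in addition the troughs are gaps in the support, it is $\max\{n^{-1/(2k+1)},n^{-2/(3k+2+\beta)}\}$. The last two rates are determined up to logarithmic factors. One estimator with no tuning parameter gives all the upper bounds. The shortest interval estimator, with any nonrandom span $r(n)=o(n)$, is suboptimal in all three classes, and by a power of $n$ in the last two. The results supply a rate for an example left open by Sager (1975).

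*Key words and phrases.* Mode, convergence rates, shortest interval, Poisson mixture, Chebyshev polynomial.

## 1. Introduction

Venter (1967) located the mode by the shortest interval containing a prescribed number of observations. Sager (1975) showed that this method is strongly consistent without continuity of the density. His rate theorem requires more: the infimum of the density near the mode must exceed its supremum somewhat farther away. His Example 3.1(b), which he credits to the referee, violates that requirement. It is the density on $[-1,1]$ given, for $j=1,2,\dots$, by

$$
f(x)=\begin{cases} mj/(j+1), & (2j+1)/\{2j(j+1)\}\le |x|<1/j,\\ mj/(j+\sigma_j), & 1/(j+1)\le |x|<(2j+1)/\{2j(j+1)\},\end{cases}\tag{1.1}
$$

where the positive integers $\sigma_j$ satisfy $\sigma_j\to\infty$ and $\sigma_j/j\to0$, and $m$ normalizes. Crests and troughs alternate ever faster as $x\to0$. Sager obtained consistency for (1.1), but no rate.

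Later rates for nonsmooth densities include those of Herrmann and Ziegler (2004) for kernel estimators, the minimax rate $n^{-1/(2k+1)}$ of Arias-Castro, Qiao and Zheng (2022) under two-sided power bounds, and the confidence sets of Paul and Kuchibhotla (2025) under Sager's condition. These results rest on comparing local averages of the density. We know of no minimax theory for peaks such as (1.1).

We develop such a theory here, using a different principle. The counts in many short cells resemble a sample from a Poisson mixture whose mixing distribution is the distribution of the heights of $f$. The upper endpoint of that distribution can be bounded from below more accurately than the height of any one crest can be measured. For one choice of $\sigma_j$ in (1.1), the resulting estimator has error $O((\log n/n)^{1/3})$, while Venter's estimator cannot improve on $(n\log n)^{-1/4}$ with any nonrandom span $o(n)$.

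Throughout, $X_1,\dots,X_n$ is a sample from a distribution $F$ with bounded density $f$. Suprema and infima of $f$ are essential ones, null sets are ignored, and $|S|$ is the Lebesgue measure of $S$.

**DEFINITION 1.1.** A nonempty set $M$ is *modal* if $\sup\{f(x):\operatorname{dist}(x,M)\ge\delta\}<\sup f$ for every $\delta>0$. If $\{\theta\}$ is modal, $\theta$ is the *mode*.

For a bounded density satisfying Sager's standard conditions on the line, his modal set is modal in this sense.

**DEFINITION 1.2.** Let $k>0$, $\beta\ge0$ and $K\ge2$. The class $\mathcal F=\mathcal F(k,\beta,K)$ consists of those $F$ with $f\le K$ for which some $\theta\in[-K,K]$ has the following property. For each $0<\delta\le1/K$ there are an interval $J\subset[\theta-\delta,\theta+\delta]$ and a union $S\subset J$ of at most $K\delta^{-\beta}$ intervals such that

$$
|S|\ge\delta/K,\qquad \inf_Sf\ge1/K,\qquad \inf_S f\ \ge\sup_{|x-\theta|\ge K\delta}f(x)+\delta^k/K. \tag{1.2}
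$$

The subclass $\mathcal F_{\rm flat}$ requires in addition that $f$ vary by at most $K\delta^k$ on each of $S$ and $J-S$. Its subclass $\mathcal F_{\rm gap}$ requires further that $f=0$ on $J-S$.

By (1.2), $\theta$ is the mode. A bounded density satisfying Sager's rate condition on the line belongs to $\mathcal F(k,0,K)$ for some $K$.

We next define the estimator. Given $\tau>0$ and a distribution $\pi$ on $[0,\infty)$, put

$$
Q_\pi(j)=\int P[\mathrm{Poisson}(\tau v)\ge j]\,\pi(dv),\qquad j\ge1 .
$$

For nonnegative sequences $G$ and $Q$, put $D(G,Q)=\sup_{j\ge1}|G(j)^{1/2}-Q(j)^{1/2}|$.

**DEFINITION 1.3.** Let $n\ge3$. For each $h\in[n^{-2},1]$ that is an integer power of 2, the *cells* of width $h$ are the intervals $[ih,(i+1)h)\subset[-n,n)$, $i$ an integer. A *block* $B$ is a run of $N$ consecutive cells of one width $h$. With it we associate

$$
\tau=nh,\qquad w=5(\log n/N)^{1/2},
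$$

and the proportion $G_B(j)$ of its cells that contain at least $j$ observations. A distribution $\pi$ *fits* $B$ if $D(G_B,Q_\pi)\le w$. Let $\ell(B)$ be the infimum of those $t\ge0$ for which some distribution on $[0,t]$ fits $B$, with $\ell(B)=0$ if there is none.

Choose two disjoint blocks maximizing $\min\{\ell(B_1),\ell(B_2)\}$, breaking ties by a fixed rule. The estimator $\hat\theta_n$ is the point halfway between their facing endpoints.

Section 2 proves consistency and Section 3 gives the rates. Section 4 gives lower bounds for all estimators, and Section 5 a larger lower bound for the shortest interval.

Several of the tools have precedents. Minimizing a functional over a confidence neighborhood is the one-sided inference of Donoho (1988), which Brennan, Vinayak and Jamieson (2020) used for mixing distributions. Polynomial methods paired with moment-matching priors go back to Lepski, Nemirovski and Spokoiny (1999), and Wu and Yang (2019) applied Chebyshev polynomials to Poisson counts. The role of three moments for two-point mixtures is familiar from Heinrich and Kahn (2018). Goldenshluger and Tsybakov (2004) and Brunel, Klusowski and Yang (2021) estimated an endpoint from $N$ observations with Gaussian errors to about $(\log N)^{-1/2}$ standard deviations. The corresponding accuracy in Section 3 is $(\log N)^{-3/2}$, which explains the factor $\log^3n$.

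## 2. Consistency

**THEOREM 2.1.** *If $f$ is bounded and $M$ is modal, then with probability one every limit point of $\hat\theta_n$ in the extended line lies in $[\inf M,\sup M]$.*

**PROOF.** We need three lemmas, all of which are used again in Section 3. For a block $B$, let $\pi_B$ give mass $1/N$ to the average height $F(I)/h$ of each of its cells $I$. Let $\Omega_n$ be the event that $\pi_B$ fits $B$ for every block $B$.

**LEMMA 2.1.** *$P(\Omega_n)\ge1-n^{-2}$. On $\Omega_n$, if some two disjoint blocks have $\ell\ge t$, then $\sup f\ge t$ on each of $(-\infty,\hat\theta_n]$ and $[\hat\theta_n,\infty)$.*

**PROOF.** Multinomial counts $Z_i$ are negatively associated (Joag-Dev and Proschan (1983)). In particular,

$$
E\prod\phi_i(Z_i)\le\prod E\phi_i(Z_i)\tag{2.1}
$$

for nonnegative functions $\phi_i$ that are all nondecreasing or all nonincreasing. Hence $Z=NG_B(j)$, with mean $\mu$, obeys the Chernoff bound $\exp\{-z\log(z/\mu)+z-\mu\}$ in both tails. Since $z\log(z/\mu)-z+\mu\ge(z^{1/2}-\mu^{1/2})^2$,

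$$
P[\,|Z^{1/2}-\mu^{1/2}|>4(\log n)^{1/2}]\le2n^{-16}.
$$

The total variation distance between the binomial $(n,p)$ and Poisson $(np)$ laws is at most $p$ (Barbour and Hall (1984)). Summing over cells gives $|\mu-NQ_{\pi_B}(j)|\le1$. Thus $|G_B(j)^{1/2}-Q_{\pi_B}(j)^{1/2}|\le w$ except with probability $2n^{-16}$.

There are fewer than $6n^6$ blocks. Only $j\le n+1$ need be considered, because $G_B(n+1)=0$ and $Q_{\pi_B}$ is nonincreasing. A union bound proves the first assertion.

On $\Omega_n$ we have $\ell(B)\le\sup_Bf$ for every $B$. Applying this to the maximizing pair proves the second. ∎

**LEMMA 2.2.** *Let $\pi,\pi'$ be distributions on $[0,u]$, let $\lambda=\tau u>0$ and $s>0$, and put*

$$
y(v)=\exp\{s\lambda^{1/2}(v/u-1)\}.\tag{2.2}
$$

*There is an absolute constant $C_0$ such that, for every polynomial $p(y)=\sum p_iy^i$,*

$$
\Big|\int p(y)\,d(\pi-\pi')\Big|\le C_0\,D(Q_\pi,Q_{\pi'})\sum_{i\ge1}|p_i|e^{2i^2s^2}.
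$$

**PROOF.** Raising $y$ to the power $i$ replaces $s$ by $is$, so it suffices to treat $p(y)=y$. Put $\zeta=s\lambda^{-1/2}$ and $z=1+\zeta$. If $Z$ is Poisson $(\tau v)$, then

$$
e^{\zeta\lambda}y(v)=Ez^Z=1+\zeta\sum_{i\ge0}z^iP[Z\ge i+1].
$$

Both $Q_\pi(j)$ and $Q_{\pi'}(j)$ are at most $R(j)=P[\mathrm{Poisson}(\lambda)\ge j]$. Therefore

$$
\Big|\int y\,d(\pi-\pi')\Big|\le2D(Q_\pi,Q_{\pi'})\,e^{-\zeta\lambda}\,\Sigma,\qquad \Sigma=\zeta\sum_{i\ge0}z^iR(i+1)^{1/2}.
$$

If $\lambda<1$, use $R(j)\le\lambda^j/j!$ and $z\lambda^{1/2}\le1+s$. The Cauchy–Schwarz inequality with weights $2^{-j}$ gives

$$
\Sigma\le\sum_{j\ge1}(1+s)^j(j!)^{-1/2}\le e^{(1+s)^2}.
$$

If $\lambda\ge1$, the terms with $i\le\lambda$ contribute at most $z^{\lambda+1}\le(1+s)e^{\zeta\lambda}$. For the others put $\xi=(s+1)\lambda^{-1/2}$. Markov's inequality gives $R(i+1)^{1/2}\le(1+\xi)^{-i}e^{\lambda\xi+\lambda\xi^2/2}$. Summing the geometric series and using $\log(1+\xi)\ge\xi-\xi^2/2$, we find that they contribute at most

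$$
\frac{\zeta(1+\xi)}{\xi-\zeta}\Big(\frac z{1+\xi}\Big)^{\lambda}e^{\lambda\xi+\lambda\xi^2/2}\le s(s+2)e^{(s+1)^2}e^{\zeta\lambda}.
$$

In both cases $e^{-\zeta\lambda}\Sigma$ is at most an absolute multiple of $e^{2s^2}$. ∎

**LEMMA 2.3.** *Suppose that $\pi_B$ is carried by $[0,u]$ and that $0\le t\le u$, and take $s=1$ in (2.2). Let $p$ be monic of degree at most three, with all roots in $[0,1]$ and with $p(y(v))\le0$ for $0\le v\le t$. There is an absolute constant $C_1$ such that, on $\Omega_n$,*

$$
\lambda^{-1/2}\int p(y)\,d\pi_B>C_1\Big(\frac{\log n}{nu|B|}\Big)^{1/2}\quad\text{implies}\quad \ell(B)\ge t .
$$

**PROOF.** If $\ell(B)<t$, some $\pi'$ on $[0,t]$ fits $B$. Then $D(Q_{\pi_B},Q_{\pi'})\le2w$ and $\int p(y)\,d\pi'\le0$. Lemma 2.2 bounds $\int p(y)\,d\pi_B$ by an absolute multiple of $w$. Since $\lambda N=nu|B|$, the result follows. ∎

We return to the theorem. Let $f\le u$ and take $h\in[1/n,2/n)$, so that $u\le\lambda<2u$. The mean of $\pi_B$ is $\bar v=F(B)/|B|$. For $0\le t<\bar v$ and $p(y)=y-y(t)$, convexity of (2.2) gives $\int p(y)\,d\pi_B\ge y'(0)(\bar v-t)$. By Lemma 2.3, on $\Omega_n$ all blocks of this cell width satisfy

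$$
\ell(B)\ge\frac{F(B)}{|B|}-C\Big(\frac{\log n}{n|B|}\Big)^{1/2},\tag{2.3}
$$

with $C$ depending only on $u$.

Given $\delta>0$, choose $t$ strictly between $\sup\{f(x):\operatorname{dist}(x,M)\ge\delta\}$ and $\sup f$. By the Lebesgue differentiation theorem, $f$ has average greater than $t$ on two disjoint dyadic intervals. For large $n$ these are blocks to which (2.3) applies, and both have $\ell\ge t$ on $\Omega_n$. Lemma 2.1 then gives $\inf M-\delta\le\hat\theta_n\le\sup M+\delta$. The Borel–Cantelli lemma finishes the proof. ∎

## 3. Rates of convergence

**THEOREM 3.1.** *Consider any one of the following classes, with the accompanying sequence.*

1. *$\mathcal F$ with $\beta=0$, and $\delta_n=(\log n/n)^{1/(2k+1)}$.*
2. *$\mathcal F$ with $\beta>0$, and $\delta_n=(n\log^3n)^{-1/(2k+1+\beta)}$.*
3. *$\mathcal F_{\rm flat}$ with $\beta>0$, and $\delta_n=(\log n/n^3)^{1/(6k+3+2\beta)}$.*
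4. *$\mathcal F_{\rm gap}$ with $\beta>0$, and $\delta_n=\max\{(\log n/n)^{1/(2k+1)},(\log n/n^2)^{1/(3k+2+\beta)}\}$.*

*There are $C$ and $n_0$, depending only on $k,\beta,K$, such that*

$$
P[\,|\hat\theta_n-\theta|>C\delta_n]\le n^{-2}
$$

*for all $n\ge n_0$ and all $F$ in the class. In particular, $\hat\theta_n=\theta+O(\delta_n)$ with probability one.*

**PROOF.** We work on $\Omega_n$. Put $\delta=\delta_n$, take $J$ and $S$ from Definition 1.2, and let $a=\inf_Sf$.

Fix $R\ge3K^2$. The set supplied by Definition 1.2 at scale $R\delta$ has measure at least $3K\delta$. It therefore meets $\{|x-\theta|\ge K\delta\}$ in positive measure, so the infimum of $f$ over it is at most $a$. By (1.2) at scale $R\delta$,

$$
\sup_{|x-\theta|\ge KR\delta}f(x)\le a-R^k\delta^k/K .
$$

In view of Lemma 2.1, it suffices to find a constant $\Lambda$ and two disjoint blocks satisfying

$$
\ell(B)\ge t,\qquad t=a-\Lambda\delta^k.\tag{3.1}
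$$

Below, $c$, $C$ and the constants implied by $\asymp$ are positive and depend only on $k,\beta,K$. We choose $\Lambda\ge K$ large, and then take $n$ large.

In case 1, $S$ contains an interval of length $\delta/K^2$. That interval contains two disjoint blocks of length at least $\delta/(4K^2)$ to which (2.3) applies, and (3.1) follows.

In the other cases, cut $J$ into two intervals, each containing half of $S$. Put $h_0=\delta^{1+\beta}/(8K^2)$. Given a width $h\le h_0$, let $B$ be the block of all cells inside one of the two intervals. The argument is the same for either.

Call a cell a *crest* cell if it lies in $S$, a *trough* cell if it lies in $J-S$, and *mixed* otherwise. Each interval of $S$ loses length at most $2h$ when reduced to whole cells of $B$, so the crest cells have total length at least $\delta/(4K)$. At most $2K\delta^{-\beta}$ cells are mixed. Consequently

$$
|B|\asymp\delta,\qquad \text{crest proportion}\ge\frac1{8K},\qquad \text{mixed proportion}\le\frac h{h_0}.\tag{3.2}
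$$

Every width used below is at least $c\delta^{k+1+\beta}$. It is allowed by Definition 1.3 because $n^2\delta^{k+1+\beta}\to\infty$.

*Case 2.* Take $h\in(h_0/2,h_0]$. Then

$$
\tau^{1/2}\delta^k\asymp(\log n)^{-3/2},\qquad\tau\ge n^c,\qquad w\le n^{-c}.\tag{3.3}
$$

Suppose that $\ell(B)<t$. Then $D(Q_{\pi_B},Q_{\pi'})\le2w$ for some $\pi'$ on $[0,t]$.

We first truncate $\pi_B$. Put $u=t+8(K\log n/\tau)^{1/2}$ and $j=\lceil\tau(t+u)/2\rceil$. For large $n$ we have $a\le u\le2K$. Bernstein's inequality gives $Q_{\pi'}(j)\le1/n$. Chebyshev's inequality gives $P[\mathrm{Poisson}(\tau v)\ge j]\ge\frac12$ for $v=u$, and hence for $v\ge u$. Thus

$$
\pi_B(u,\infty)\le2Q_{\pi_B}(j)\le2(n^{-1/2}+2w)^2 .
$$

Let $\pi$ be obtained from $\pi_B$ by moving this mass to $u$. Then $\pi[a,u]\ge1/(8K)$, and $D(Q_\pi,Q_{\pi'})\le n^{-c_1}$ with $c_1>0$ independent of $\Lambda$.

Let $L=\lfloor\eta\log n\rfloor$, take $s=L^{-1/2}$ in (2.2), and put

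$$
p(y)=T_L(2y/y(t)-1),
$$

where $T_L$ is the Chebyshev polynomial of degree $L$. The roots of $p$ are positive, so its coefficients alternate in sign. Since $T_L(x)\le(2x)^L$ for $x\ge1$,

$$
\sum|p_i|=|p(-1)|\le(6/y(t))^L .
$$

Also $-\log y(t)\le8K(\log n/L)^{1/2}$. Lemma 2.2 now yields

$$
\Big|\int p(y)\,d(\pi-\pi')\Big|\le C_0n^{-c_1}(6e^2)^L\exp\{8K(L\log n)^{1/2}\}.\tag{3.4}
$$

Fix $\eta>0$, independently of $\Lambda$, so small that the right side tends to zero.

On the other hand, $\int p(y)\,d\pi'\le1$, and $p(y)\ge-1$ for all $y\ge0$. We have $T_L(1+x)\ge1+L^2x$ for $x\ge0$. Hence for $v\ge a$, by (3.3),

$$
p(y(v))\ge2L^2\{y(a)/y(t)-1\}\ge2L^{3/2}\lambda^{1/2}\Lambda\delta^k/u\ge c\eta^{3/2}\Lambda .
$$

The integral in (3.4) is therefore at least $c\eta^{3/2}\Lambda/(8K)-2$. For large $\Lambda$ this is a contradiction, and (3.1) holds.

*Case 3.* Let $b=\inf_{J-S}f$, with $b=a$ if $J-S$ is null, and let $A=a-b$ be the depth of the troughs. If $A\le\Lambda\delta^k$, then $f\ge t$ on $J$. Since $n\delta^{2k+1}/\log n\to\infty$, (2.3) gives (3.1) with $\Lambda+1$ in place of $\Lambda$, which is enough.

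Suppose then that $A>\Lambda\delta^k$. Put $u=a+K\delta^k$ and $s=1$, and choose

$$
h_0\delta^k/(2A)<h\le h_0\delta^k/A .
$$

Now $\pi_B$ is carried by $[b,u]$, with $b<t$ and $u-b\le2A$. Moreover $\lambda\asymp n\delta^{k+1+\beta}/A$. Since $n\delta^{2k+1+\beta}\to0$,

$$
\lambda\delta^{2k}\to0,\tag{3.5}
$$

and so $y(t)\to1$. Writing $\gamma=\min\{1,\lambda^{1/2}A\}$, we obtain from (2.2)

$$
y(a)-y(t)\ge c\Lambda\lambda^{1/2}\delta^k,\qquad c\gamma\le y(a)-y(b)\le1-y(b)\le C\gamma.\tag{3.6}
$$

Take $p(y)=(y-y(t))(y-y(b))^2$, which is nonpositive for $y\le y(t)$. We evaluate it at the three kinds of cell.

- At a crest cell it is at least $c\Lambda\lambda^{1/2}\delta^k\gamma^2$.
- At a trough cell its absolute value is at most $C\lambda^{1/2}\delta^k\gamma^2$, since the height is within $K\delta^k$ of $b$ and $y'\le\lambda^{1/2}/u$.
- At a mixed cell its absolute value is at most $C\gamma^3\le C\lambda^{1/2}A\gamma^2$. By (3.2), such cells have proportion at most $\delta^k/A$.

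For large $\Lambda$ it follows that $\lambda^{-1/2}\int p(y)\,d\pi_B\ge c\Lambda\delta^k\gamma^2$. Lemma 2.3 then gives (3.1) for large $\Lambda$, provided that

$$
n\delta^{2k+1}\gamma^4\ge c\log n.\tag{3.7}
$$

But $\gamma^2\ge c\min\{1,n\delta^{k+1+\beta}A\}\ge cn\delta^{2k+1+\beta}$, and $n^3\delta^{6k+3+2\beta}=\log n$. So (3.7) holds.

*Case 4.* Use the same $u$, $s$, $h$ and $\gamma$, now with $b=0$ and $A=a$. Here $\lambda\delta^{2k}\asymp n\delta^{3k+1+\beta}$, which tends to zero for either term of the maximum defining $\delta_n$. Thus (3.5) and (3.6) hold.

Since heights cannot be negative, the quadratic $p(y)=(y-y(t))(y-y(0))$ meets the sign condition of Lemma 2.3. It vanishes at trough cells and is at least $c\Lambda\lambda^{1/2}\delta^k\gamma$ at crest cells. At mixed cells, whose proportion is at most $C\delta^k$, its absolute value is at most $C\lambda^{1/2}\gamma$. Hence $\lambda^{-1/2}\int p(y)\,d\pi_B\ge c\Lambda\delta^k\gamma$ for large $\Lambda$. Finally,

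$$
n\delta^{2k+1}\gamma^2\asymp\min\{n\delta^{2k+1},\,n^2\delta^{3k+2+\beta}\}\ge\log n ,
$$

and Lemma 2.3 gives (3.1). ∎

**COROLLARY 3.1.** *For every density of the form (1.1), $\hat\theta_n=O((n\log^3n)^{-1/4})$ with probability one. If*

$$
\sigma_j=\big\lceil j/\lceil\log_2(j+1)\rceil\big\rceil,\tag{3.8}
$$

*then $\hat\theta_n=O((\log n/n)^{1/3})$ with probability one.*

**PROOF.** In (1.1), $f\le m(1-|x|/2)$ on $[-1,1]$, and $f\ge m(1-|x|)$ on the crests. Let $J=[2^{-i},2^{1-i})$ be the largest interval of this form in $[0,\delta]$, and let $S$ be the union of the crests in $J$. This shows that $F\in\mathcal F(1,1,K)$ for large $K$, and the first claim follows.

Under (3.8), the troughs in $J$ have height $mi/(i+1)+O(\delta)$. So $F\in\mathcal F_{\rm flat}$, with $A\asymp1/\log(1/\delta)$. When $A>\Lambda\delta^k$, the proof of case 3 uses the value of $\delta$ only through (3.5), (3.7) and the requirement $h\ge n^{-2}$. With $\delta=(\log n/n)^{1/3}$ we have $\lambda\asymp\log^2n$ and $\gamma\asymp1$, and all three hold. ∎

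**REMARK.** Case 1 is included only to show that $\hat\theta_n$ recovers the known exponent under Sager's condition without knowledge of $k$. By case 4, the same bound survives as many as $O(\delta^{-k})$ unknown gaps within distance $\delta$ of the mode.

## 4. Lower bounds

**THEOREM 4.1.** *Let $k,\beta>0$. For the classes $\mathcal F$, $\mathcal F_{\rm flat}$ and $\mathcal F_{\rm gap}$ respectively, let $\delta_n^*$ be*

$$
(n\log^3n)^{-1/(2k+1+\beta)},\qquad n^{-3/(6k+3+2\beta)},\qquad\max\{n^{-1/(2k+1)},n^{-2/(3k+2+\beta)}\}.
$$

*There are $K_0$ and $c>0$, depending only on $k$ and $\beta$, such that for $K\ge K_0$, all large $n$ and every estimator $\tilde\theta$, some $F$ in the class has*

$$
P[\,|\tilde\theta-\theta|\ge c\delta_n^*]\ge\tfrac13 .
$$

**PROOF.** Put $\delta=\eta\delta_n^*$, with $\eta>0$ small, and $\varepsilon=\delta^k$. Constants in this proof depend only on $k$ and $\beta$. For each class we shall specify an odd integer $N$ and distributions $\nu_z$, $0\le z\le\varepsilon$. Each $\nu_z$ will be carried by $[0,1+z]$ and have mass at least $\frac15$ at $1+z$.

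Cut each of $[-\delta,0]$ and $[0,\delta]$ into $N$ pieces of length $h=\delta/N$. Define a random function $g_0$ as follows. It equals $(1-|x|^k)_+$ for $|x|>\delta$, and it equals 1 on the two middle pieces. On the other pieces it takes independent constant values with law $\nu_0$.

Define $g_+$ in the same way except on $[0,\delta]$. There put $\theta=\delta/2$ and $z(x)=\varepsilon-|x-\theta|^k$. On the middle piece let $g_+(x)=1+z(x)$. On any other piece, with midpoint $x$, draw the constant value from $\nu_{z(x)}$. Let $g_-$ be the reflection of $g_+$ about zero.

The integrals of these functions tend to $2k/(k+1)$, uniformly over realizations. Put $n'=n(k+1)/k$ and $\tau=n'h$. Let $P_0,P_+,P_-$ be the unconditional laws of Poisson processes with the random intensities $n'g_0$, $n'g_+$, $n'g_-$.

If $q_v$ is the Poisson $(\tau v)$ mass function, then $\sum_iq_v(i)q_{v'}(i)/q_1(i)=e^{\tau(v-1)(v'-1)}$. Also $\int q_v\,\nu_0(dv)\ge q_1/5$. Expanding the exponential shows that, on any piece other than the middle one, the chi-square divergence of $P_+$ from $P_0$ is at most

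$$
\chi=5\sup_z\sum_{j\ge1}\frac{\tau^j\Delta_j(z)^2}{j!},\qquad\Delta_j(z)=\int(v-1)^j\,d(\nu_z-\nu_0).
$$

On the middle piece it is at most $e^{\tau\varepsilon^2}-1$. By independence,

$$
1+\chi^2(P_+,P_0)\le\exp(N\chi+\tau\varepsilon^2).\tag{4.1}
$$

We now choose $N$ and $\nu_z$ to make this exponent small.

*The class $\mathcal F$.* Take $N\asymp\delta^{-\beta}$ and $L=\lceil\log n\rceil$. Let $l_0,\dots,l_L$ be the Lagrange basis for the nodes $x_i=\cos(i\pi/L)$. For $\xi\ge1$, the quantity $|l_i(\xi)|=(-1)^il_i(\xi)$ is nondecreasing in $\xi$, and $\sum|l_i(\xi)|=T_L(\xi)$. Put $\xi^*=1+L^{-2}$ and $W=T_L(\xi^*)\le\cosh\sqrt2<3$.

For $1\le\xi\le\xi^*$, place mass $1/W$ at $\xi$ and mass $\{|l_i(\xi^*)|-l_i(\xi)\}/W$ at each $x_i$. This is a probability distribution. By the interpolation formula, its first $L$ moments do not depend on $\xi$. Let $\nu_z$ be its image under $x\mapsto1+L^2\varepsilon(x-1)$, with $\xi=1+z/(L^2\varepsilon)$. The heights are nonnegative for large $n$.

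Now $\Delta_j=0$ for $j\le L$, and $|\Delta_j|\le2(2L^2\varepsilon)^j$ for all $j$. Since $j!\ge(j/e)^j$,

$$
\chi\le20\sum_{j>L}(4eL^3\tau\varepsilon^2)^j .
$$

Here $L^3\tau\varepsilon^2\le C\eta^{2k+1+\beta}$. For small $\eta$ we get $\chi\le Cn^{-2}$. As $N=o(n)$, the exponent in (4.1) tends to zero.

*The class $\mathcal F_{\rm flat}$.* Take $N\asymp\delta^{-\beta}$. Let $\nu_z$ have mass $\varepsilon^2/\{\varepsilon^2+(\varepsilon+z)^2\}$ at $1+z$, and the rest at $1-\varepsilon-\varepsilon^2/(\varepsilon+z)$. Its mean is $1-\varepsilon$ and its variance is $\varepsilon^2$. Thus $\Delta_1=\Delta_2=0$ and $|\Delta_j|\le2(2\varepsilon)^j$. We have $\tau\varepsilon^2\to0$ and

$$
N\chi\le CN(\tau\varepsilon^2)^3\le Cn^3\delta^{6k+3+2\beta}=C\eta^{6k+3+2\beta}.
$$

*The class $\mathcal F_{\rm gap}$.* If $\beta\le k$, take $N=1$. No $\nu_z$ is needed, and the exponent reduces to $\tau\varepsilon^2\le C\eta^{2k+1}$.

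If $\beta>k$, take $N\asymp\delta^{-\beta-k}$. Let $\nu_z$ have mass $(1-\varepsilon)/(1+z)$ at $1+z$, and the rest at zero. Then $\Delta_1=0$, $|\Delta_j|\le2\varepsilon$ and $\tau\to0$, so

$$
N\chi\le CN\tau^2\varepsilon^2\le Cn^2\delta^{3k+2+\beta}=C\eta^{3k+2+\beta}.
$$

In every case we may fix $\eta$ so that $\chi^2(P_+,P_0)\le0.01$ for large $n$. By symmetry, the total variation distance between $P_+$ and $P_-$ is then at most $0.1$.

Next we check that $g_+/\int g_+$ belongs to the class with probability at least $0.98$. For all $x$,

$$
g_+(x)\le1+\varepsilon-c\min\{|x-\theta|,1\}^k.\tag{4.2}
$$

On $[0,\delta]$ this holds because, outside the middle piece, the midpoint of the piece containing $x$ is at least $\frac23|x-\theta|$ from $\theta$. Elsewhere it follows from $g_+\le1$ on $[-\delta,0]$ and the formula for $|x|>\delta$.

Call a piece of $[0,\delta]$ *high* if it is the middle piece or if its value is the top atom $1+z$. By Hoeffding's inequality there is an absolute $i_0$ with the following property. With probability at least $0.99$, for every $i$ with $i_0\le i\le(N-1)/2$, at least $i/10$ of the $i$ pieces following the middle one are high.

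Also, with probability at least $0.99$, the high pieces form at most $C\delta^{-\beta}$ intervals. This is automatic except in the last construction. There the expected number of pieces that are not high is at most $2\varepsilon N\le C\delta^{-\beta}$, and Markov's inequality applies.

Assume both events, and consider a scale $\rho\le1/K$ in Definition 1.2. If $\rho\ge2\delta$, take $J=S=[\rho/2,\rho]$. If $\rho<2\delta$, take $J=[\theta-\rho,\theta+\rho]\cap[0,\delta]$, and let $S$ be the part of $J$ in high pieces.

In either case $S$ consists of at most $C\rho^{-\beta}$ intervals, and $g_+\ge1+\varepsilon-C\rho^k$ on $S$. Also $|S|\ge c\rho$. For $\rho<2\delta$ this comes from the middle piece when $\rho\le Ch$, and from the count of high pieces otherwise. Together with (4.2), these facts give (1.2) for large $K$ and bound the variation on $S$.

On $J-S$, the function $g_+$ vanishes in the gap construction. In the flat construction it varies there by at most $C\rho^k$, because the lower atom is a 1-Lipschitz function of $z$. This proves membership, and the same holds for $g_-$.

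Finally, the processes have at least $n$ points with probability tending to one. Given this event and the function $g$, a random selection of $n$ points is a sample from $g/\int g$. Applying $\tilde\theta$ to it, we have

$$
P_+[\tilde\theta\le0]+P_-[\tilde\theta>0]\ge0.9-o(1).
$$

The modes are $\pm\delta/2$. Hence for some realization in the class, the error is at least $\delta/2$ with probability at least $0.43-o(1)$. ∎

**REMARK.** The densities just constructed are continuous at the mode and obey (4.2) up to normalization, so they satisfy Sager's standard conditions. Theorems 3.1 and 4.1 agree up to constants for $\mathcal F$. For the two subclasses they differ by a power of $\log n$, and we have not determined whether that factor is needed.

## 5. Comparison with the shortest interval

Let $Y_1\le\dots\le Y_n$ be the order statistics and $r=r(n)$ a positive integer. Venter's estimator $\theta(n)$ is any point of the shortest of the intervals $[Y_j,Y_{j+r}]$.

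**THEOREM 5.1.** *Let $f$ have mode $0$ and supremum $m<\infty$, and let $k,\beta>0$. Suppose that, for some constant $C_2$ and all small $x>0$:*

*(a) $[x,2x]$ contains disjoint intervals, each of length at least $x^{1+\beta}/C_2$ and of total length at least $x/C_2$, on which $f\ge m-C_2x^k$;*

*(b) every interval $I\subset[-x,x]$ with $|I|\ge C_2x^{1+\beta}$ has $F(I)/|I|\le m-1/\{C_2\log(1/|I|)\}$.*

*If $r(n)=o(n)$ is nonrandom and $\delta_n=o((n\log n)^{-1/(2k+1+\beta)})$, then $P[\,|\theta(n)|\le\delta_n]\to0$.*

**PROOF.** Put $x=(n\log n)^{-1/(2k+1+\beta)}$ and $v=(r+1)/n$. Enlarging $\delta=\delta_n$ if necessary, write $\delta=x/H$ with $H\to\infty$ and $H\le\log n$. Let $I$ be the shortest interval. We show that it meets $[-\delta,\delta]$ with probability tending to zero. By passing to subsequences, we may treat two ranges of $v$ separately.

*Suppose first that $v\le x^{1+\beta}/H$.* Put $\varepsilon=C_2x^k/m$, so that

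$$
nv\varepsilon^2\le C/\log n.\tag{5.1}
$$

Let $\Psi(z)$ be the probability that a given subinterval of $[0,1]$ of length $8v$ contains $r+1$ of the uniform variables $F(X_i)$ with range at most $z$. Then $\Psi$ is continuous, $\Psi(0)=0$ and $\Psi(2v)\ge\frac12$. So for large $n$ we can choose $z\le2v$ with

$$
\Psi(z)=H^{1/2}v/x\ge1/n .
$$

The intervals in (a) contain at least $cx/v$ disjoint intervals of probability $8v$. Consider for each of them the event defining $\Psi(z)$. Given the counts, these events are independent, and their probabilities are nondecreasing in the counts. By (2.1), the probability that none occurs is at most $(1-\Psi(z))^{cx/v}\to0$.

If one occurs, then $|I|\le z/\{m(1-\varepsilon)\}$, and so $F(I)\le z'$, where $z'=z/(1-\varepsilon)\le4v$. If $I$ also meets $[-\delta,\delta]$, its image under $F$ lies in one of at most $C\delta/v$ fixed intervals of length $8v$. Hence

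$$
P[I\text{ meets }[-\delta,\delta]]\le o(1)+C(\delta/v)\Psi(z').\tag{5.2}
$$

To bound $\Psi(z')$, let $\phi(i)$ be the probability that, among $i$ uniform points in an interval of length $8v$, some $r+1$ have range at most $z'$. Let $Z_1$ and $Z_2$ be binomial $(n,8v)$ and binomial $(n,8v(1-\varepsilon))$. Then $\Psi(z')=E\phi(Z_1)$, and rescaling by $1-\varepsilon$ gives $\Psi(z)\ge E\phi(Z_2)$.

Under the law of $Z_2$, the likelihood ratio of $Z_1$ to $Z_2$ is a product of $n$ independent factors of mean one. Each factor is $1+O(\varepsilon)$ with probability at most $8v$, and is $1+O(v\varepsilon)$ otherwise. Put $q=\log n$. Since $q\varepsilon\to0$, the $q$th moment of the ratio is at most $\exp(Cq^2nv\varepsilon^2)$, and by (5.1) this is at most $e^{Cq}$. Hölder's inequality gives

$$
\Psi(z')\le e^C\Psi(z)^{1-1/q}\le e^{C+1}\Psi(z).
$$

Thus the right side of (5.2) is at most $o(1)+CH^{-1/2}$, which tends to zero.

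*Suppose next that $v>x^{1+\beta}/H$.* Then $r$ exceeds a positive power of $n$. By the Chernoff bound for uniform spacings and a union bound, with probability tending to one all the intervals $[Y_j,Y_{j+r}]$ have probability $v(1+O(n^{-c}))$.

Apply (a) at a large constant multiple of $v^{1/(1+\beta)}$. This gives an interval of probability at least $2v$ on which $f\ge m-Cv^{k/(1+\beta)}$. With probability tending to one it contains $r+1$ observations. On these two events,

$$
|I|\asymp v,\qquad F(I)/|I|\ge m-Cn^{-c}-Cv^{k/(1+\beta)}=m-o(1/\log(1/v)).\tag{5.3}
$$

Now $(\delta+|I|)^{1+\beta}=o(v)$, because $\delta^{1+\beta}\le vH^{-\beta}$ and $v\to0$. If $I$ met $[-\delta,\delta]$, then (b) would apply with $\delta+|I|$ in place of $x$ and would contradict (5.3). ∎

**COROLLARY 5.1.** *The conclusion of Theorem 5.1 holds with $k=\beta=1$ for Sager's density (1.1) under (3.8). For every $k,\beta>0$ and all large $K$, it also holds for a fixed member of $\mathcal F_{\rm gap}$ that satisfies Sager's standard conditions.*

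**PROOF.** For the second claim put $x_j=j^{-1/\beta}$. Let $f$ be symmetric and equal to $m(1-|x|^k)$ on $[-1,1]$, except that it vanishes on the initial fraction $1/(2+\log j)$ of each $[x_{j+1},x_j)$ and on the reflections of these gaps. Taking $J=[\delta/2,\delta]$ shows that $F\in\mathcal F_{\rm gap}$ for large $K$. The gap fractions tend to zero, so $F'(0)=m$ and the standard conditions hold.

In both examples, a period (one crest and one trough) at distance $x$ from zero has length of order $x^{1+\beta}$. Its crest fills at least half of it, which gives (a). The average of $f$ over the period is at most $m-c/\log(1/x)$.

An interval $I$ as in (b) contains a subinterval of length $|I|/4$ at distance at least $|I|/4$ from zero. If $C_2$ is large, whole periods fill at least half of this subinterval. Since $f\le m$ on the rest of $I$, (b) follows. ∎

**REMARK.** We have $\mathcal F_{\rm gap}\subset\mathcal F_{\rm flat}\subset\mathcal F$. Hence, for $\beta>0$ and large $K$, no nonrandom span $r(n)=o(n)$ makes the shortest interval estimator rate optimal in any of the three classes. Relative to Theorem 3.1 it loses at least a factor of order $(\log n)^{2/(2k+1+\beta)}$ in $\mathcal F$, and a power of $n$ in each subclass.
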